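# Noise-controlled reliability of an excitable oscillator with event-triggered positive feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an excitable phase oscillator with positive event-triggered feedback repeats its event times when the same white noise is presented twice. For feedback strength $0<a<1$, decay time $\tau>1$ and any noise intensity $D>0$, we prove that the sign of $\lambda=-\langle\cos\phi\rangle$ decides this whenever $\lambda\ne0$. If $\lambda<0$, any two trials merge. If $\lambda>0$, two different trials show arbitrarily long runs in which only one of them generates events. For slow feedback and a driving sufficiently close to the firing threshold, $\lambda$ is positive at arbitrarily weak noise and changes sign near an explicit intensity $D_c\propto1/\tau$. Finite timing errors in the high-activity state obey a second exponent, which we obtain in closed form for $\tau\to\infty$ at fixed $D\tau$. It can be positive where $\lambda$ is negative.

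## Introduction

Many nonlinear systems respond to a repeated fluctuating input in a reproducible way. Cortical neurons repeat their spike times [1], and lasers repeat their intensity traces [2]. This property is called reliability. For smooth limit-cycle oscillators, phase reduction predicts that weak noise produces it, with a negative Lyapunov exponent proportional to the noise intensity [3,4]. Unreliable responses are known for neuron models at finite noise [5], for coupled oscillators [6] and for limit cycles with shear [7]. They were also reported for integrate-and-fire oscillators with a discontinuous phase response [3]. For smooth stochastic flows, the relation between the exponent and the motion of two trajectories is well understood [8].

Kromer, Pinto, Lindner and Schimansky-Geier [9], building on Ref. [10], studied an excitable oscillator whose events feed back positively onto its driving. They found a Poisson-like state of low activity and a regular state of high activity, with occupation probabilities set by the noise. Their measures of variability concern a single event train. They leave open whether the train, including its switches between the states, is determined by the noise.

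The smooth theory does not answer this question, because the feedback is triggered by threshold crossings. Shifts of crossing times are usually included through a saltation matrix [11,12], which requires a finite crossing speed. Crossings of rough paths behave differently [13].

Here we derive a global reliability criterion for the model of Ref. [9], with $0<a<1$ and $\tau>1$. For slow feedback and a driving close to threshold, we show that the regular state is unreliable at weak noise and that more noise makes it reliable. We then calculate the growth rate of finite timing errors in the slow-feedback limit.

## Noisy oscillator with a frozen input

Writing $w$ for the feedback variable $\Delta\omega$ of Ref. [9], the model reads
$$
d\phi=(\omega_0+w-\sin\phi)\,dt+\sqrt{2D}\,dB,\qquad dw=-\frac w\tau\,dt+k\,dN,\qquad k=\frac{2\pi a}{\tau}. \tag{1}
$$
Here $B$ is a Wiener process. When $\phi$ reaches $2\pi$, an event time $t_i$ is recorded, the count $N$ increases by one, and $\phi$ is reset to zero. The state space is $(-\infty,2\pi)\times[0,\infty)$, and the unwrapped phase $\Phi=\phi+2\pi N$ is continuous. Events cannot accumulate, by $w\le w(0)+kN$ and Gronwall's inequality. Throughout we assume
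$$
0<\omega_0<1,\qquad 0<a<1,\qquad \tau>1,\qquad D>0 .
$$

Two *trials* are two solutions with the same $B$ and given initial states. A tilde marks the second one. The trials *merge* if $\tilde t_{i+m}-t_i\to0$ exponentially fast in $i$ for some integer $m$. A *solitary run* of length $K$ is a time interval in which one trial generates $K$ events and the other none. Brackets denote the stationary time average, constructed below. The constants $c,C>0$ may change from line to line.

## Reliability of the event generation

**Theorem 1.** *Let $\lambda=-\langle\cos\phi\rangle$.*

*(a) If $\lambda<0$, any two trials merge almost surely.*

*(b) If $\lambda>0$, two trials with different initial states almost surely show solitary runs of every length.*

Part (a) includes trials that start in different activity states.

The criterion contains no contribution from the kicks. Under white noise, a phase difference $h$ typically shifts a crossing time by an amount of order $h^2$, so the kicks drop out of the linearized dynamics. Rare shifts are much larger, and the proof must control them.

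## Theoretical treatment of two trials

We first collect properties of one trial, then treat neighbouring trials, and finally distant ones. The use of small powers of the distance as Lyapunov functions follows the smooth theory [8].

### A single trial

Let $P_u$ be the law of the path $\Phi$ started from $(\phi,w)=(\pi,u)$, and let $s_j$ be the first time at which $\Phi=\pi+2\pi j$. Each *cycle* $[s_j,s_{j+1}]$ contains one event. The values $U_j=w(s_j)$ form a Markov chain. We put $S=s_1$.

For $\Omega>0$, the periodic function
$$
p_\Omega(\phi)=\frac1D\int_0^\infty e^{[\cos(\phi-z)-\cos\phi-\Omega z]/D}\,dz
$$
solves $Dp'+(\Omega-\sin\phi)p=1$. Let $T_\Omega=\int_0^{2\pi}p_\Omega$ and $\Gamma_\Omega=\max p_\Omega$. If $\omega_0+w\ge\Omega$ up to time $t$, a primitive of $p_\Omega$ evaluated at $\Phi$ has drift at least one. The exponential martingale inequality then gives
$$
P(S>t)\le\exp\Big[-\frac{(t-T_\Omega)^2}{4D\Gamma_\Omega^2\,t}\Big],\qquad t\ge T_\Omega. \tag{2}
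$$
We may always take $\Omega=\omega_0$, for which $\Gamma_\Omega\le e^{2/D}/\omega_0$. Hence $S$ has an exponential tail uniformly in $u$, and $E_uS^2\le e^{C/D}$ for $D\le1$, uniformly in $u$ and $\tau$. The same argument shows that $\phi=\pi$ is reached from every state.

As a functional of the path, the drift of $\Phi$ depends on $u$ only through the term $ue^{-t/\tau}$. Girsanov's theorem and the Cauchy–Schwarz inequality therefore give
$$
P_u(\mathcal E)\le e^{\tau(u-u')^2/(8D)}\,P_{u'}(\mathcal E)^{1/2} \tag{3}
$$
for every event $\mathcal E$ of the entire path. The Girsanov density is continuous in $u$ in $L^1$, so the chain is Feller.

Integration of Eq. (1) yields
$$
U_1-u=k-\frac1\tau\int_0^Sw\,dt,\qquad \int_0^Sw\,dt=2\pi-\int_0^S(\omega_0-\sin\phi)\,dt-\sqrt{2D}\,B(S). \tag{4}
$$
As $u\to\infty$ we have $S\to0$, so $U_1-u\to-2\pi(1-a)/\tau$. Since $U_1-u\le k$, there are $R>0$ and $q<1$ with
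$$
E_ue^{U_1}\le qe^u+C\,\mathbf 1_{u\le R}. \tag{5}
$$
A Feller chain with this drift has an ergodic invariant law $\Pi$ with $\int e^u\,d\Pi<\infty$ [14]. We define the event rate $r=1/E_\Pi S$ and
$$
\langle f\rangle=r\,E_\Pi\int_0^Sf(\phi,w)\,dt .
$$
By Birkhoff's theorem, $s_j/j\to1/r$, and time averages of bounded uniformly continuous $f$ converge to $\langle f\rangle$. By Eq. (3), both statements hold almost surely from every initial state.

Averaging Eq. (4) gives
$$
\langle w\rangle=2\pi ar=a\langle\omega_0+w-\sin\phi\rangle,\qquad\text{hence}\quad\langle w\rangle\le\frac{2a}{1-a}. \tag{6}
$$
Finally, let $h(\phi,w)$ be smooth and periodic in $\phi$, with $h(0,w)=0$, so that it does not jump at events. Itô's formula over one stationary cycle gives
$$
\Big\langle D\partial_\phi^2h+(\omega_0+w-\sin\phi)\,\partial_\phi h-\frac w\tau\,\partial_wh\Big\rangle=0, \tag{7}
$$
provided $h$, $\partial_\phi h$ and the averaged expression are bounded.

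### Neighbouring trials

We call the trials *neighbouring at distance $\rho$* if their states are $(\pi,u)$ and $(\pi+x_0,u+y_0)$, with $u\le R$ and
$$
\rho=|x_0|+|y_0|<\delta_0:=\min(1,k/2).
$$
Starting from such states, put $n=\tilde N-N$, $x=\tilde\Phi-\Phi$ and $y=\tilde w-w-kn$. The vector $\Delta=(x,y)$, with norm $|x|+|y|$, is continuous and obeys
$$
\dot x=\sin\phi-\sin(\phi+x)+y+kn,\qquad \dot y=-(y+kn)/\tau. \tag{8}
$$
Let $A(t)$ be the fundamental matrix of
$$
\dot x=-x\cos\phi+y,\qquad \dot y=-y/\tau .
$$
Over a time $t$, this linear system changes norms by a factor between $e^{-2t}$ and $e^{2t}$.

**Lemma 1.** *(i) Until $|\Delta|$ first reaches $\delta_0$, we have $|\Delta(t)|\ge\rho e^{-2t}$.*

*(ii) Let $\rho>0$ be small and $L=\lfloor\frac1{40}\ln\frac1\rho\rfloor$. With probability at least $1-\rho^{1/5}$, for all $t\le\min(L,s_L)$,*
$$
|\Delta(t)|<\rho^{9/10},\qquad\int_0^t|n|\,dt'\le\rho^{5/4},\qquad|\Delta(t)-A(t)\Delta(0)|\le\rho^{5/4}.
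$$

*Proof.* Each count is the integer part of the running maximum of its unwrapped phase divided by $2\pi$. Thus $|n|\le1$ as long as $|x|\le1$.

(i) When $n$ jumps from 0 to 1, we have $x>0$. While $n=1$, we have $\dot x\ge-|x|+k/2$, so $x$ stays positive. The case $n=-1$ is symmetric. Hence a nonzero $n$ has the sign of $x$, and
$$
\frac{d|\Delta|}{dt}\ge-2|\Delta|+k|n|\Big(1-\frac1\tau\Big)\ge-2|\Delta| .
$$

(ii) Put $h=\rho^{9/10}$. Until $|\Delta|$ reaches $h$, $n$ can be nonzero only between the first passages of $\Phi$ through $2\pi j-h$ and $2\pi j+h$. The drift of $\Phi$ is at least $-1$. Such a passage therefore lasts longer than $h^{3/2}$ with probability at most
$$
P\Big(\max_{t\le h^{3/2}}\sqrt{2D}\,B(t)<2h+h^{3/2}\Big)\le Ch^{1/4}.
$$
Outside an event of probability $CLh^{1/4}\le\rho^{1/5}$, none of the first $L$ passages does so. Then $\int|n|\le Lh^{3/2}\le\rho^{5/4}$, and variation of constants in Eq. (8) gives
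$$
|\Delta-A\Delta(0)|\le e^{2L}L\,(h^2+2kh^{3/2})\le\rho^{5/4}.
$$
Consequently $|\Delta|\le\rho^{19/20}+\rho^{5/4}<h$, so the level $h$ is not reached. ∎

We group cycles into *blocks*. For a large integer $M$, the first block ends at $s_\nu$, where $\nu=\min\{j\ge M:U_j\le R\}$. Later blocks are defined in the same way. By Eqs. (2) and (5), $\nu$ and $s_\nu$ have exponential tails uniformly in $u\le R$. Moreover, $E_u(s_\nu-s_M)$ is bounded independently of $M$.

**Lemma 2.** *For $M$ large, all $u\le R$ and all unit vectors $\mathbf e$,*
$$
E_u\ln\|A(s_\nu)\|\le-2\quad\text{if }\lambda<0,\qquad E_u\ln|A(s_\nu)\mathbf e|\ge2\quad\text{if }\lambda>0 .
$$

*Proof.* The rows of $A(t)$ are $e^{-\int_0^t\cos\phi}\,(1,I_t)$ and $(0,e^{-t/\tau})$, where
$$
I_t=\int_0^t\exp\Big[\int_0^{t'}\big(\cos\phi-1/\tau\big)\Big]dt'.
$$
Thus $t^{-1}\ln\|A(t)\|\to\max(\lambda,-1/\tau)$ almost surely. This limit is negative if $\lambda<0$.

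If $\lambda>0$, then $I_\infty$ is finite. We claim that its law has no atoms. It is not a point mass, because with positive probability the phase stays for an arbitrarily long time where $\cos\phi>1/\tau$. By Eq. (3), $P_u(I_\infty=z)\le1-c$ for all $z$ and all $u\le R$. By the Markov property, the conditional probability of $\{I_\infty=z\}$ is then at most $1-c$ at the end of every block. Lévy's zero–one law shows that this event is null.

By compactness of the unit sphere and Eq. (3), it follows that $P_u(|e_1+e_2I_\infty|\le\eta)\to0$ as $\eta\to0$, uniformly in $\mathbf e=(e_1,e_2)$ and $u\le R$. Hence $M^{-1}\ln|A(s_M)\mathbf e|\to\lambda/r$ in probability, uniformly in $\mathbf e$.

For either sign of $\lambda$, Eq. (3) makes the convergence in probability uniform in $u\le R$. The logarithms are bounded in modulus by $2s_M$, and $E_us_M^2\le CM^2$, so the expectations converge as well. Replacing $s_M$ by $s_\nu$ changes the expected logarithms by a bounded amount. ∎

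Fix such an $M$. We call a block *regular* if $\nu\le L$, $s_\nu\le L$ and the bounds of Lemma 1(ii) hold. For every sufficiently small $\gamma>0$ and small $\rho$,
$$
P(\text{the block is irregular})\le\rho^\gamma. \tag{9}
$$
After a regular block we have $n=0$, and the trials are again neighbouring. Let $\rho_i$ be their distance after $i$ blocks.

*The case $\lambda<0$.* Lemma 2 and the exponential tail of $s_\nu$ give $E_u\|A(s_\nu)\|^\gamma\le1-\gamma$ for small $\gamma$. Thus there are $q'<1$ and $\delta_1>0$ with
$$
E[\rho_1^\gamma;\ \text{regular}]\le q'\rho^\gamma\qquad\text{for }\rho\le\delta_1 .
$$
Iterating this bound and using Eq. (9), the probability that some block is irregular or ends beyond $\delta_1$ is at most $C\rho^\gamma$. Otherwise $\rho_i$ decays exponentially, by the Borel–Cantelli lemma. The timing errors in the block following $\rho_i$ sum to $\int|n|\le\rho_i^{5/4}$, and the first $i$ blocks almost surely contain $O(i)$ events. We have shown:

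**(A)** Sufficiently close neighbouring trials merge with probability at least $1/2$.

*The case $\lambda>0$.* Freeze $\Delta$ if its norm reaches $\delta_0$. By Lemma 1(i), $\ln(\rho_1/\rho)\ge-2s_\nu$ always holds. On a regular block, $\rho_1/\rho=|A(s_\nu)\mathbf e|\,[1+O(\rho^{1/5})]$ with $\mathbf e=\Delta(0)/\rho$. Lemma 2 therefore gives a constant $C_0$ such that, for all small $\delta_1$,
$$
E\min\{\ln(\rho_1/\rho),C_0\}\ge1\qquad\text{for }0<\rho<\delta_1 .
$$
Let $\iota$ number the first block that is irregular or ends with $\rho_i\ge\delta_1$, and put $V_i=\min(\rho_i,e^{C_0}\delta_1)^\gamma$. Before $\iota$, the quantity $\ln V_i$ gains at least $\gamma$ per block in conditional mean. It is bounded above, so $\iota<\infty$ almost surely.

By Jensen's inequality, $V_i$ grows in conditional mean by a factor of at least $e^\gamma$. Summing over blocks and using Eq. (9), we obtain
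$$
P(\text{block }\iota\text{ is irregular})\le E\sum_{i<\iota}\rho_i^\gamma\le\frac{(e^{C_0}\delta_1)^\gamma}{e^\gamma-1}.
$$
For small $\delta_1$ the right-hand side is below $1/2$. This shows:

**(B)** From any distance $0<\rho<\delta_1$, neighbouring trials reach a fixed compact set of pairs of different states with probability at least $1/2$.

### Distant trials

**Lemma 3.** *Let $\rho>0$ and $K\ge1$.*

*(i) From any pair of states, the trials become neighbouring at a distance below $\rho$ with positive probability.*

*(ii) From any pair of different states, a solitary run of length $K$ has positive probability.*

*In each case the probability is bounded below on compact sets of such pairs.*

*Proof.* It suffices to construct one piecewise smooth input, in place of $B$, that achieves the goal with transversal threshold crossings. All nearby inputs and initial states then achieve it too, and Wiener measure charges every uniform neighbourhood of the input. A finite covering gives the bound on compact sets.

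Between events, the input can make the midpoint $\bar\phi=(\phi+\tilde\phi)/2$ follow any piecewise smooth path. The differences $\delta\phi=\tilde\phi-\phi$ and $\delta w=\tilde w-w$ obey
$$
\dot{\delta\phi}=\delta w-2\cos\bar\phi\,\sin(\delta\phi/2),\qquad\dot{\delta w}=-\delta w/\tau. \tag{10}
$$
Put $Q=\delta\phi+\tau\,\delta w$. We use the following three moves. They are joined by fast displacements of $\bar\phi$, which cause arbitrarily small errors.

1. *Wait.* Hold $\bar\phi$ far below threshold, with $\cos\bar\phi=0$. Then $Q$ is constant, both feedback variables decay, and $\delta\phi\to Q$.
2. *Squeeze or stretch.* After waiting, hold $\bar\phi$ far below threshold with $\cos\bar\phi=1$ or $-1$. If $0<|Q|<2\pi$, this takes $|\delta\phi|$ and $|Q|$ as close as desired to $0$ or to $2\pi$, respectively.
3. *Fire.* After waiting with $Q\neq0$, raise $\bar\phi$ quickly until the leading trial generates one event, and return. If $|Q|\ge2\pi-\pi a$, this lowers $|Q|$ by $2\pi(1-a)$ and preserves its sign.

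For (i), fire repeatedly until $|Q|<2\pi-\pi a$. Then wait, squeeze, and raise $\phi$ quickly through $\pi$.

For (ii), we may assume $Q\ne0$. Indeed, if $Q=0$ and the states differ, then $\delta w\ne0$, and by Eq. (10) a short stay at $\cos\bar\phi=1$ changes $Q$. Now fire $K$ times, stretching beforehand whenever $|Q|<2\pi-\pi a$. The same trial leads each time. ∎

*Proof of Theorem 1.* Each trial spends more than half of its time in a suitable compact set. The pair therefore visits a fixed compact set at arbitrarily late times.

If $\lambda<0$, then at each such visit the conditional probability of merging is bounded below, by Lemma 3(i) and (A). Lévy's zero–one law gives (a).

For (b), we first note that different states almost surely stay different. Equation (10) cannot take nonzero differences to zero, and simultaneous events leave them unchanged. An event of one trial alone makes $\delta w$ vanish only if it occurs at the instant when $|\delta w|=k$. This instant is fixed by the states after the preceding event, and first-passage times have no atoms, by Girsanov's theorem.

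We now apply Lemma 3(i), statement (B) and Lemma 3(ii) in succession. At each visit to the compact set, the conditional probability of a solitary run of length $K$ is bounded below. Lévy's law gives (b). ∎

## Noise-controlled reliability

We next determine the sign of $\lambda$. For $\sqrt{1-a^2}<\omega_0<1$, the deterministic self-consistency condition $w=a\sqrt{(\omega_0+w)^2-1}$ has two solutions [9,10],
$$
w_\pm=\frac{a\big(a\omega_0\pm\sqrt{\omega_0^2+a^2-1}\big)}{1-a^2}.
$$
The larger one belongs to the high-activity state. We denote its total driving by $F=\omega_0+w_+$ and its frequency by $v=\sqrt{F^2-1}=w_+/a$.

**Theorem 2.** *(a) For every $a\in(0,1)$ there is $\omega_1\in(\sqrt{1-a^2},1)$ such that, for each fixed $\omega_0\in(\omega_1,1)$,*
$$
\lambda=\frac{a}{Fv\tau}-\frac{D}{2v^2}+o\Big(D+\frac1\tau\Big) \tag{11}
$$
*as $D\to0$ and $\tau\to\infty$, at any relative speed.*

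*(b) For all $a,\omega_0\in(0,1)$ and $0<D_1<D_2$, we have $\lambda<0$ throughout $D_1\le D\le D_2$ once $\tau$ is large enough.*

The second term of Eq. (11) is the familiar contraction by common noise [3,4]. The first is due to the feedback and survives as $D\to0$. The two balance at
$$
D_c=\frac{2w_+}{\tau(\omega_0+w_+)}. \tag{12}
$$
Fix $\omega_0\in(\omega_1,1)$, $\eta\in(0,1)$ and $D_2>0$. For all large $\tau$, Theorems 1 and 2 show that the system is **unreliable for $0<D\le(1-\eta)D_c$ and reliable for $(1+\eta)D_c\le D\le D_2$.**

### Occupation of the high-activity state

The terms of Eq. (11) are small, so even rare visits to the low-activity state could outweigh them. We first bound these visits. Put $\kappa=\tau/D$.

**Lemma 4.** *Let $[\alpha,\beta]\subset(w_-,w_+)$ for a driving $\omega_*$. For every sufficiently small $\varepsilon>0$, the following holds once $D$ and $1/\tau$ are small enough. If $\omega_0\ge\omega_*$, $u\in[\alpha,\beta]$ and $U_0\ge u$, then*
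$$
E\,e^{\varepsilon\kappa(u-U_1)}\le\tfrac12 .
$$

*Proof.* For $\Omega>1$ we have $\Gamma_\Omega\le1/(\Omega-1)$. Dominated convergence gives $T_\Omega\to2\pi/\sqrt{\Omega^2-1}$ as $D\to0$, locally uniformly in $\Omega$.

Choose $\eta>0$ so small that, for all $u\in[\alpha,\beta]$, we have $\Omega:=\omega_*+ue^{-\eta}>1$, and the time $t_u=2\pi/\sqrt{\Omega^2-1}+2\eta$ satisfies $ut_u\le2\pi a-2\eta$. The driving is at least $\Omega$ up to time $\eta\tau$. Equation (2) thus gives
$$
P(S>t)\le e^{-ct/D}\qquad\text{for }t_u\le t\le\eta\tau .
$$
Since $U_1\ge(u+k)e^{-S/\tau}$,
$$
\tau(u-U_1)\le\min\{(u+k)S-2\pi a,\ \tau u\}.
$$
This is at most $-\eta$ if $S\le t_u$, and it is always at most $C\min(S,\eta\tau)$. For $\varepsilon C\le c/2$, the expectation in the lemma is therefore at most $e^{-\varepsilon\eta/D}+2e^{-ct_u/(2D)}$, which tends to zero. ∎

In particular, the function $V(u)=\exp[\varepsilon\kappa\max(\beta-u,0)]$ satisfies
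$$
E_uV(U_1)\le1+V(u)/2\qquad\text{for }u\ge\alpha. \tag{13}
$$

*Leaving the state.* Fix one $\omega_*\in(\sqrt{1-a^2},1)$, one interval $[\alpha,\beta]$ and one $\varepsilon$ as in Lemma 4. Put $c_0=\varepsilon(\beta-\alpha)$, which does not depend on $\omega_0\ge\omega_*$. By Eq. (13) and optional stopping, a chain started at or above $\beta$ falls below $\alpha$ within $j$ steps with probability at most $(j+1)e^{-c_0\kappa}$.

*Returning to it.* For small $D$ and any $u$,
$$
P_u(S\le1)\ge P\big(\sqrt{2D}\,B(1)\ge2\pi+1\big)\ge e^{-14/D}.
$$
If $U_0\le2\ell$ and $2\ell+k\le\pi a$, such a short cycle raises $U$ by at least $k/2$. We fix $\ell\in(0,\alpha/2)$ small, independently of $\omega_0$. For large $\tau$, the chain then reaches $[2\ell,\infty)$ within $4\ell/k+1$ steps with probability at least $e^{-c_0\kappa/4}$.

As $\omega_0\to1$, the root $w_-$ tends to zero and $w_+$ increases. Choose $\omega_1\in(\omega_*,1)$ such that $w_-<\ell$ for $\omega_0>\omega_1$, and fix such an $\omega_0$. Lemma 4 now applies to $[\ell,\beta]$ with some $\varepsilon'$. Thus $2^je^{-\varepsilon'\kappa U_j}$ is a supermartingale until the chain leaves $[\ell,\beta)$. From $U_0\ge2\ell$, a downward exit has probability at most $e^{-\varepsilon'\kappa\ell}$, and no exit by step $j$ has probability at most $2^{-j}e^{\varepsilon'\kappa\beta}$.

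Hence, from any state, $[\beta,\infty)$ is reached within $C\kappa$ steps with probability at least $p_0=\frac12e^{-c_0\kappa/4}$.

*Stationary weight.* Combining the two estimates, with $j=\lceil e^{c_0\kappa/2}\rceil$, gives
$$
\Pi(U<\alpha)\le(1-p_0)^{\lfloor j/(C\kappa)\rfloor}+(j+1)e^{-c_0\kappa}\le e^{-c_0\kappa/3}.
$$
Now use Eq. (13) for an interval $[\alpha,\beta']$, with any $\beta'\in(\alpha,w_+)$ and a new small $\varepsilon\le c_0/(3\beta')$. When it is integrated against $\Pi$, the states below $\alpha$ contribute at most one. Hence $\int V\,d\Pi\le4$, and $\Pi(U<u)\le e^{-c\kappa}$ for every fixed $u<w_+$.

During a cycle $w\ge U_1-k$, so
$$
\langle\mathbf 1_{w<u}\rangle\le r\,(E_\Pi S^2)^{1/2}\,\Pi(U<u+k)^{1/2}.
$$
The rate $r$ is bounded by Eq. (6), and $E_\Pi S^2\le e^{C/D}$. Since $\tau\to\infty$, we arrive at
$$
\langle\mathbf 1_{w<u}\rangle\le e^{-c\tau/D}=o(D+1/\tau)\qquad\text{for every fixed }u<w_+. \tag{14}
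$$

### Calculation of the exponent

*Proof of Theorem 2(a).* Write $\Omega=\omega_0+w$ and $b=\Omega-\sin\phi$. By Eq. (6), the stationary laws of $(\phi\bmod2\pi,w)$ are tight. Consider any limit law, and denote its averages by $\langle\cdot\rangle_0$. By Eq. (14) it is carried by $w\ge w_+$, where $b>0$.

Apply Eq. (7) to products of a function of $\phi$ and a compactly supported function of $w$. In the limit, this shows that the conditional density of $\phi$ given $w$ is $\sqrt{\Omega^2-1}/(2\pi b)$. Fatou's lemma, applied to $(1-a)\langle w\rangle=a\langle\omega_0-\sin\phi\rangle$, then gives
$$
\big\langle w-a\sqrt{\Omega^2-1}\big\rangle_0\le0 .
$$
The averaged quantity is positive for $w>w_+$. The limit law is therefore concentrated at $w=w_+$, with phase density $v/[2\pi(F-\sin\phi)]$.

Let $\chi(w)$ be smooth, zero below $\alpha$ and one above $\beta$. We insert $h=\chi(w)\ln(b/\Omega)$ into Eq. (7). Using Eq. (14) for the cutoff terms, we obtain
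$$
\lambda=\frac1\tau\Big\langle\chi w\Big(\frac1b-\frac1\Omega\Big)\Big\rangle-D\big\langle\chi\,\partial_\phi^2\ln b\big\rangle+O(e^{-c\tau/D}).
$$
Both averaged functions are bounded and continuous. At $w=w_+$, the uniform phase averages of $b^{-1}$ and $b^{-2}$ are $1/v$ and $F/v^3$. The first bracket therefore tends to $w_+(F/v^2-1/F)=a/(Fv)$. Two integrations by parts and $\partial_\phi^2b=F-b$ show that the second tends to
$$
\frac v{2\pi}\int_0^{2\pi}\frac{(\partial_\phi b)^2}{b^3}\,d\phi=\frac v{4\pi}\int_0^{2\pi}\frac{F-b}{b^2}\,d\phi=\frac1{2v^2}.
$$
This proves Eq. (11). ∎

*Proof of Theorem 2(b).* For fixed $w$, let $P_w^{\rm st}(\phi)$ be the stationary density on the circle. Its flux $bP_w^{\rm st}-D\partial_\phi P_w^{\rm st}$ is constant. Multiplying the flux by $\partial_\phi\ln P_w^{\rm st}$ and integrating gives
$$
m(w):=\int\cos\phi\;P_w^{\rm st}\,d\phi=D\int\frac{(\partial_\phi P_w^{\rm st})^2}{P_w^{\rm st}}\,d\phi>0 .
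$$
Let $h_w$ be the periodic solution of $Dh_w''+bh_w'=\cos\phi-m(w)$ with $h_w(0)=0$. It depends smoothly on $(w,D)$.

Take a smooth, compactly supported cutoff $0\le\chi\le1$ that equals one on $[0,W]$. Equation (7) for $\chi h_w$ gives $\langle\chi\cos\phi\rangle=\langle\chi m\rangle+O(1/\tau)$. By Eq. (6), at least half of the probability lies in $w\le4a/(1-a)$. There $m\ge c>0$, uniformly for $D\in[D_1,D_2]$. Thus
$$
\langle\cos\phi\rangle\ge\frac c2-\frac{2a}{(1-a)W}-O(1/\tau).
$$
We choose first $W$ and then $\tau$ large. ∎

## Control of finite timing errors

The exponent $\lambda$ describes infinitesimal differences. A small but fixed phase difference does shift the kicks when the noise is weak, and we now calculate its growth rate. Any $\omega_0\in(\sqrt{1-a^2},1)$ is allowed here.

We introduce the uniformly rotating phase and the feedback gain,
$$
\theta=\Theta(\Phi)=\int_0^\Phi\frac{v\,d\phi}{F-\sin\phi},\qquad g=\frac{aF}v\in(a,1).
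$$

**Theorem 3.** *Start both trials with $w=w_+$ and fixed phases in $[0,2\pi)$. Let $\tau\to\infty$ with $D\tau=\sigma^2v^2$, where $\sigma>0$ is fixed.*

*(a) On bounded intervals of $s=t/\tau$, the difference $\tilde\theta-\theta$ converges in law to the process $\psi$ defined by*
$$
d\psi=g(\psi-Y)\,ds+2\sigma\sin(\psi/2)\,d\hat B,\qquad dY=(\psi-Y)\,ds, \tag{15}
$$
*where $\hat B$ is a Wiener process, $\psi(0)=\tilde\theta(0)-\theta(0)$ and $Y(0)=0$.*

*(b) Let $H_\mu$ be the Hankel function of the second kind, and put*
$$
\Lambda=-\frac{1-g}2-\frac{\sigma^2}4-\sqrt g\,\mathrm{Re}\,\frac{H_\mu'(\xi)}{H_\mu(\xi)},\qquad\mu=\frac{2(1+g)}{\sigma^2}-1,\qquad\xi=\frac{4\sqrt g}{\sigma^2}. \tag{16}
$$
*Then $\Lambda$ is the Lyapunov exponent of Eq. (15) at the origin. If $\Lambda>0$, there is $\delta>0$ such that $|\psi|$ almost surely exceeds $\delta$ at some time, for every $\psi(0)\ne0$. If $\Lambda<0$, the probability of this tends to zero with $\psi(0)$, for every $\delta>0$.*

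### Slow dynamics of the phase difference

*Proof of (a).* Regarded as a function of $\theta$, the phase response $Z=v/(F-\sin\phi)$ satisfies $Z''=F/v-Z$ and has maximum $(F+1)/v$. Hence
$$
Z(\theta)=\frac{F+\sin(\theta-\theta_0)}v
$$
for a constant $\theta_0$. The variables $\vartheta=\theta-vt$ and $X=\tau(w-w_+)/a+\Theta(\phi)$ are continuous at events. In the time $s$, Itô's formula gives
$$
\begin{aligned}
d\vartheta&=\big[aZ(\theta)\,(X-\Theta(\phi))+D\tau\,\Theta''(\phi)\big]ds+\sqrt{2D\tau}\,Z(\theta)\,dB_\tau,\\
dX&=d\vartheta-(X-\Theta(\phi))\,ds,
\end{aligned}
$$
where $B_\tau(s)=\tau^{-1/2}B(\tau s)$ is common to both trials.

Stop when, in either trial, $|X|$ reaches a large constant or $\Theta(\phi)$ reaches $-1$. The stopped coefficients are bounded, so the processes $(\vartheta,X)$ are tight in the space of continuous paths.

Since $\theta=\vartheta+v\tau s$, the largest backward excursion of $\theta$ tends to zero in probability. The second stopping condition is therefore met with vanishing probability. Moreover, $\Theta(\phi)=\theta\bmod2\pi$ except on a set of times of vanishing measure. The first stopping condition is removed by Gronwall's inequality, since the drift is linear in $X$.

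Equicontinuity of the slow variables now allows us to replace periodic functions, inside time integrals, by their averages over the common rotation $v\tau s$. The drift of $\vartheta$ becomes $gX$ plus a constant, and the drift of $X-\vartheta$ becomes $\pi-X$. The constants are the same in both trials. With $\psi=\tilde\vartheta-\vartheta$ and $Y=\psi-(\tilde X-X)$, we obtain the drifts of Eq. (15).

The variable $Y$ has no martingale part, and the quadratic variation of $\psi$ has the limiting rate
$$
\frac{2D\tau}{2\pi}\int_0^{2\pi}[Z(\theta+\psi)-Z(\theta)]^2\,d\theta=4\sigma^2\sin^2(\psi/2).
$$
Every limit therefore solves the martingale problem of Eq. (15). Its coefficients are Lipschitz, so the limit is unique. ∎

### Growth rate

*Proof of (b).* We use the characteristic-function method for one-dimensional disordered systems [15]. The Riccati equation below is of the type solved by Bessel functions in Ref. [16].

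In the linearization of Eq. (15), the direction $z=\psi/Y$ obeys
$$
dz=-(z-1)(z-g)\,ds+\sigma z\,d\hat B
$$
on the projective line. The noise field has simple zeros at $0$ and $\infty$, where the drift does not vanish. By Hörmander's theorem, every invariant law has a smooth density on the projective line. In the coordinate $z$ this density satisfies, for a constant $J$,
$$
\tfrac12\sigma^2(z^2P)'+(z-1)(z-g)P=J,\qquad P(z)=Jz^{-2}+O(|z|^{-3}).
$$
For $\omega>0$, regard $f=\int e^{i\omega z}P\,dz$ as a function of $\zeta=1-i\sigma^2\omega/2$. It solves
$$
\zeta f''+(\mu+1)f'+\xi^2f/4=0 .
$$
The only solution that is bounded as $\omega\to\infty$ and equals one at $\omega=0$ is
$$
f=\zeta^{-\mu/2}\,\frac{H_\mu(\xi\sqrt\zeta)}{H_\mu(\xi)}.
$$
In particular, the invariant law is unique.

Let $\mathcal L$ be the generator of the linearized system and $\varrho=\sqrt{\psi^2+Y^2}$. The drift of $\ln\varrho$ is
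$$
G=z-1+\tfrac12\mathcal L\ln(1+z^2),
$$
a smooth function on the projective line. The Lyapunov exponent is its stationary mean. In an integral over a symmetric interval, the last term contributes only boundary terms. These vanish in the limit, because the flux is constant and $\ln(1+z^2)$ is even. Hence the exponent equals
$$
\mathrm{p.v.}\!\int zP\,dz-1=\mathrm{Im}\,\partial_\omega f\big|_{\omega=0+}-1=\frac{\sigma^2}4\Big(\mu-\xi\,\mathrm{Re}\frac{H_\mu'(\xi)}{H_\mu(\xi)}\Big)-1=\Lambda .
$$

To return to the nonlinear system, put
$$
\Psi=\ln\varrho+\int_0^T(1-s/T)\,E_zG(z_s)\,ds .
$$
Then $\mathcal L\Psi=T^{-1}\int_0^TE_zG(z_s)\,ds$. By unique ergodicity, this is uniformly close to $\Lambda$ for large $T$. The nonlinearity of Eq. (15) changes it by $O(\varrho^2)$, and the origin cannot be reached from any other point.

If $\Lambda>0$, then on a small disc $\Psi$ is bounded above and has drift at least $\Lambda/2$. The disc is thus left almost surely. Since $|Y(s)|\le\max_{s'\le s}|\psi(s')|$, the claim follows.

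If $\Lambda<0$, then $e^{\gamma\Psi}$ is a supermartingale on a small disc for small $\gamma>0$, because the quadratic variation of $\Psi$ has a bounded rate. The probability of leaving the disc is therefore $O(|\psi(0)|^\gamma)$. ∎

At $g=1$ we have $\xi=\mu+1$. The turning-point asymptotics of the Bessel functions [17] then give
$$
\Lambda\sim\frac{|\mathrm{Ai}'(0)|}{2\,\mathrm{Ai}(0)}\Big(\frac{\sigma^2}2\Big)^{1/3}>0\qquad(\sigma\to0),
$$
which is the power law known for noisy nilpotent systems [18]. By continuity, there are $g_*<1$ and a fixed interval of $\sigma$ on which $\Lambda>0$ for all $g\in(g_*,1)$. This has two consequences.

First, $g\to1$ as $\omega_0$ decreases to $\sqrt{1-a^2}$. For every $a$, finite timing errors are therefore amplified in a window of $D\tau$ just inside the border of deterministic bistability. It is near this border that Ref. [9] found the strongest control of the occupation probabilities.

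Second, we have $g>a$ and $Fv>a^2/(1-a^2)$. Take $\sigma$ in the above interval, $a$ sufficiently close to one, and $\omega_0\in(\omega_1,1)$. Equation (11) gives
$$
\lim_{\tau\to\infty}\tau\lambda=\frac a{Fv}-\frac{\sigma^2}2<0<\Lambda .
$$
The trials then merge almost surely at each large $\tau$, although in the slow-feedback limit arbitrarily small phase differences grow to a fixed size. This resembles the stable chaos of spatially extended systems [19], here in a single oscillator.

## Summary and conclusion

For $0<a<1$ and $\tau>1$, the sign of one time average decides whether the oscillator of Ref. [9] repeats its event train. If $\langle\cos\phi\rangle>0$, the initial state is forgotten, so the late event times are set by the input even in the bistable regime. If $\langle\cos\phi\rangle<0$, different trials disagree over arbitrarily long runs of events.

For slow feedback and a driving close to threshold, the noise intensity selects between these alternatives near the value in Eq. (12). The unreliable side is the one with weak noise, where the system is almost always in its regular high-activity state. Finite timing errors follow a separate law, Eq. (16), on times of order $\tau$.

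We have not treated the borderline case $\lambda=0$. The proofs also give neither the smallest possible $\omega_1$, nor the merging time, nor the frequency of solitary runs. These quantities would determine how readily the transition can be seen in a recording of finite length.
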